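# The Price of Symmetry in Buyer-Optimal Information Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller runs Myerson's optimal auction for $n\ge2$ buyers whose values are i.i.d. on $[0,1]$. A designer chooses the independent private signals from which the buyers learn their values. We ask by what factor asymmetric signals can raise the buyers' surplus above the symmetric optimum. The supremum of this factor over all priors is below $7.2$ for every $n$. As $n\to\infty$ it converges to $1/(e\gamma)\approx1.3069$, where $\gamma=\max_{t>0}t\int_t^\infty e^{-s}s^{-1}ds\approx0.2815$. The binary priors studied by Chen and Yang attain this limit. We also show that, for every prior and every $n\ge 2$, a symmetric truncated Pareto signal gives the buyers at least $\gamma$ times the difference between the expected highest value and the mean. No larger constant works for all $n$, even with asymmetric signals.

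**Keywords:** information design; optimal auction; buyer-optimal information; asymmetric signals; price of symmetry.

## 1 Introduction

Suppose that a regulator decides what each of several ex ante identical buyers learns about a good, and that the seller responds with a revenue-maximizing auction. Chen and Yang (2022) solve this problem for values in $\{0,1\}$ when all buyers receive the same kind of signal. They prove that symmetry costs nothing if the goal is to minimize revenue. If the goal is to maximize the buyers' surplus, symmetry does cost something: in their two-buyer example, unequal signals raise the surplus from $0.3082$ to $0.3107$.

That example leaves the size of the effect open. The gain might stay near one percent, or it might be large with many buyers and a badly behaved prior. The answer tells us what a rule of equal treatment can cost, and how well the tractable symmetric problem approximates the unrestricted one.

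We determine the largest possible gain in large markets. Call the supremum over priors of the ratio between the unrestricted and symmetric optima the *price of symmetry*. It converges to $1/(e\gamma)\approx1.3069$ as the number of buyers grows. The prior may be any distribution on $[0,1]$, regular or not, and may change with the number of buyers. The limit is attained by binary priors and a designer who informs only one buyer.

We also prove a lower bound that holds for every $n\ge2$. Let $\Delta$ be the expected highest value minus the prior mean. This is the amount by which full information raises efficient total surplus. A symmetric signal always secures $\gamma\Delta$ for the buyers, and $\gamma$ is the best constant that does not depend on $n$. In particular, the symmetric buyer-optimal surplus does not tend to zero, contrary to a statement in Chen and Yang (2022); see Section 6.1. Table 1 collects the results.

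**Table 1.** Extreme values over priors on $[0,1]$. Here $S_n$ and $A_n$ are the symmetric and unrestricted optima.

| | Every $n\ge2$ | Limit as $n\to\infty$ | Priors attaining the limit |
|---|---|---|---|
| $\inf S_n/\Delta$ and $\inf A_n/\Delta$ | at least $\gamma$ | $\gamma$ | binary, mean $n^{-1/2}$ |
| $\sup A_n/S_n$ | at most $\frac{n}{(n-1)\gamma}$ | $1/(e\gamma)$ | binary, mean $1-1/n$ |

Truncated Pareto signals come from the one-buyer analysis of Roesler and Szentes (2017). Bergemann, Heumann and Morris (2024) characterize the symmetric bidder-optimal signal for continuous priors. It has a generalized Pareto segment with full disclosure on either side. To our recollection they also find that bidders keep rents in large markets, so we claim no priority for the symmetric limit under a fixed prior in Corollary 1.

Both constants have appeared in problems with no prior constraint. A single buyer who freely chooses his value distribution on $[0,1]$ obtains $1/e$ (Condorelli and Szentes, 2020). The seller's minimax regret with i.i.d. values on $[0,1]$ falls from $1/e$ to $\gamma$ as the number of buyers grows (Anunrojwong, Balseiro and Besbes, 2022). The ratio $1/(e\gamma)$ is thus implicit in those papers. Our contribution is to show that no prior produces an asymptotically larger ratio, and that the guarantee $\gamma\Delta$ holds for every prior and every $n\ge2$.

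The difficulty is that a general prior imposes a continuum of mean-preserving spread constraints. Chen and Yang (2022, Section 6.2) identify this as the obstacle to their change of variable. We do not solve either design problem. Instead, we convexify the prior's integrated quantile function in the *logarithm* of the quantile. One supporting line of this envelope defines a symmetric signal. The points where the line touches the prior then bound every asymmetric structure. The change of variable still enters, as an inequality.

Section 2 sets up the model and Section 3 states the results. Section 4 develops the tools and proves the lower bound. Section 5 determines the limiting price of symmetry. Sections 6 and 7 discuss the results, and Appendix A contains the remaining proofs.

## 2 Model

One good is for sale, and the seller does not value it. The values $v_1,\dots,v_n$ of $n\ge2$ risk-neutral buyers are i.i.d. from a nondegenerate prior $H$ on $[0,1]$ with mean $p$. We call $H$ *binary* if its support is $\{0,1\}$. Put
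$$\Delta=\Delta_n(H)=\mathbb E\max_i v_i-p>0 .$$

### 2.1 Information structure

Buyer $i$ privately observes a signal about $v_i$, which we identify with his posterior mean $x_i$. The pairs $(v_i,x_i)$ are independent across buyers. A distribution $G_i$ of $x_i$ is feasible exactly when $H$ is a mean-preserving spread of it (Blackwell, 1953).

Write $x_i=X_i(q_i)$, where $q_i$ is uniform on $(0,1]$ and $X_i$ is nonincreasing and left-continuous. Define $X_H$ from $H$ in the same way. Feasibility means that $\int_0^qX_i\le\int_0^qX_H$ for all $q$, with equality at $q=1$. It implies $\mathbb Ef(x)\le\mathbb Ef(v)$ for every convex $f:[0,1]^n\to\mathbb R$.

### 2.2 Information design problem

The seller knows $G=(G_1,\dots,G_n)$ and runs an optimal auction, with revenue $\operatorname{Rev}(x)$. Among optimal auctions she favors the buyers. Let $U(G)$ be their total expected surplus, and define
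$$A_n(H)=\sup_{G}U(G),\qquad S_n(H)=\sup_{G_1=\dots=G_n}U(G),\qquad \rho_n=\sup_H\frac{A_n(H)}{S_n(H)} .$$
Our upper bounds use only $U\le\mathbb E\max_ix_i-\operatorname{Rev}(x)$, so they hold under any tie-breaking rule.

The *revenue curve* of buyer $i$ is $qX_i(q)$. His ironed virtual value $\varphi_i(q)$ is the slope of its least concave majorant. An *ironed interval* is a maximal open interval on which the majorant lies strictly above the curve. We use the following standard facts for bounded distributions (Myerson, 1981; Bulow and Roberts, 1989; Monteiro and Svaiter, 2010). Within an atom, the seller draws the quantile at random.

- **(M1)** $\operatorname{Rev}(x)=\mathbb E\max\{0,\varphi_1(q_1),\dots,\varphi_n(q_n)\}$.
- **(M2)** Suppose an allocation rule maximizes ironed virtual surplus pointwise, and each interim winning probability $z_i(q)$ is nonincreasing and constant on ironed intervals. Then, with suitable payments, it is an optimal auction.
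- **(M3)** If $X_i$ is continuous on $(0,m)$, the envelope theorem gives buyer $i$ an expected surplus of at least $\int_{(0,m)}q\,z_i(q)\,(-dX_i(q))$.

## 3 Main results

Let
$$E_1(t)=\int_t^\infty\frac{e^{-s}}s\,ds,\qquad \sigma(t)=tE_1(t),\qquad\sigma(0)=\sigma(\infty)=0 .$$
We have $\sigma'(t)=E_1(t)-e^{-t}$ and $\sigma''(t)=e^{-t}(t-1)/t$. Hence $\sigma$ is concave on $(0,1]$ and has a unique maximizer $c$, which satisfies $E_1(c)=e^{-c}$. Put
$$c\approx0.43482,\qquad \gamma=\sigma(c)=ce^{-c}\approx0.28149,\qquad \rho=\frac1{e\gamma}\approx1.30688 .$$

**Theorem 1.**

(i) *For every $n\ge2$ and every nondegenerate prior $H$ on $[0,1]$,*
$$S_n(H)\ge\gamma\,\Delta_n(H).$$
*The bound is secured by a signal consisting of a truncated Pareto distribution above $p$ and one atom below $p$.*

(ii) *If $H_n$ is binary with mean $n^{-1/2}$, then $A_n(H_n)/\Delta_n(H_n)\to\gamma$.*

To see where $\gamma$ comes from, note that in a large market the seller can always fall back on a price close to $p$. Rents therefore come from the few buyers whose signals exceed $p$ appreciably. Under symmetry, the number of such buyers is approximately Poisson. Sometimes there are none, and sometimes several compete. An asymmetric designer may be able to avoid both events by informing exactly one buyer, which replaces $\gamma$ by $1/e$. The next theorem says that, asymptotically, no other use of asymmetry gains a larger factor.

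**Theorem 2.** *There is an absolute constant $K$ such that, for every $n\ge2$,*
$$|\rho_n-\rho|\le K\sqrt{\frac{\log n}{n}}\qquad\text{and}\qquad\rho_n\le\frac{n}{(n-1)\gamma}.$$
*If $H_n$ is binary with mean $1-1/n$, then $A_n(H_n)/S_n(H_n)\to\rho$.*

For a fixed prior, the proofs give the following.

**Corollary 1.** *Fix $H$, and let $\bar v$ be the top of its support. Then $S_n(H)\to\gamma(\bar v-p)$, and*
$$\rho\,\frac{\mathbb E(v_1-p)^+}{\bar v-p}\le\liminf_{n\to\infty}\frac{A_n(H)}{S_n(H)}\le\limsup_{n\to\infty}\frac{A_n(H)}{S_n(H)}\le\rho .$$

## 4 Outline of the argument

The proofs have four steps.

1. We describe a family of symmetric signals and bound their surplus from below (Lemma 1).
2. We show that, up to a small error, the seller behaves as if she had an outside option worth $p$ (Lemma 2).
3. We bound total surplus in terms of revenue (Lemma 3). These three lemmas yield Theorem 1.
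4. In Section 5 we fit a member of the family to the prior and compare it with an arbitrary structure.

Every constant implicit in $O(\cdot)$ is absolute.

### 4.1 Preliminary lemmas

Call $t=nq\in(0,n]$ a buyer's *rank*. The lowest of the $n$ ranks has density $y(t)=(1-t/n)^{n-1}$. We use the elementary bounds
$$y(t)\ge e^{-t}\quad(t\le1),\qquad e^{-t}\Big(1-\frac{t^2}n\Big)\le\Big(1-\frac tn\Big)^n\le e^{-t}\quad(t\le n).\tag{1}$$
Since $t^2\le e^t-1$, they imply
$$1-e^{-t}\le1-(1-t/n)^n\le(1+1/n)(1-e^{-t}).\tag{2}$$

Define
$$W(t)=\int_0^t\big(X_H(s/n)-p\big)\,ds .$$
This function is concave, vanishes at $0$ and $n$, and is positive in between.

**Lemma 1.** *Let $0<a\le m<n$ and $r>0$. Let $V\le W$ be concave and continuously differentiable on $(0,m]$, with $V(0+)=0$. Suppose $tV'(t)$ is nondecreasing and equals $r$ on $[a,m]$. Then*
$$S_n\ge\int_{(0,a)}z(t)\,t\,(-dV'(t))+r\int_a^m\frac{y(t)}t\,dt .$$
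*Here $z(t)$ is the average of $y$ over the ironed interval of the curve $tV'(t)$ that contains $t$, and $z(t)=y(t)$ if there is none. These intervals lie in $(0,a)$.*

*Proof.* Extend $V$ linearly on $[m,n]$ with $V(n)=0$. The extension is concave, and it lies below $W$ because $W$ is concave. Hence the signal equal to $p+V'(t)$ at rank $t$ is feasible.

Multiplied by $n$, its revenue curve is $pt+tV'(t)$. The concave majorant of $tV'(t)$ is nondecreasing on $(0,a]$, equals $r$ on $[a,m]$, and is a decreasing chord on $[m,n]$. So virtual values are at least $p$ up to rank $m$ and below $p$ afterwards.

By (M2), it is optimal to sell to the lowest rank with a nonnegative virtual value, treating ranks in the same ironed interval as tied. Apply (M3) to each buyer, and note that $t(-dV')=r\,dt/t$ on $[a,m]$. ∎

The basic example is a multiple of
$$P_a(t)=\int_0^t\min\{1,a/s\}\,ds .$$
It gives a truncated Pareto signal with one lower atom.

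**Lemma 2.**

(i) *$\mathbb E(\max_iv_i-p)^+\le2\Delta$ and $A_n\le\frac n{n-1}\Delta$.*

(ii) *Let $n\ge6$ and $h>0$. For a feasible structure, put $Y_i=\min\{(x_i-p)^+/h,\,1\}$. Then*
$$U\le\mathbb E(\max_ix_i-p)^+-h\operatorname{Rev}(Y)+O(\Delta/\sqrt n).$$

*Proof.* See Appendix A.1. The seller sets aside about $\sqrt n$ buyers as a fallback. Alijani, Banerjee, Munagala and Wang (2020) use a held-out buyer for a related purpose. ∎

### 4.2 Change of variable

Chen and Yang (2022, Lemma 6) express a regular signal as an average of higher virtual values. Part (iii) below rests on an inequality version of that identity, summed over buyers. It needs neither regularity nor symmetry.

For $\lambda\in[0,\infty]$ and $s_0\in[0,1]$, let
$$\Gamma(\lambda,s_0)=s_0+\int_{s_0}^1(1-e^{-\lambda/s})\,ds-(1-e^{-\lambda})=\sigma(\lambda)+\int_0^{s_0}e^{-\lambda/s}\,ds .\tag{3}$$
The two expressions agree because
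$$\int_0^1(1-e^{-\lambda/s})\,ds=\int_0^\infty\min\{1,\lambda/t\}e^{-t}\,dt=1-e^{-\lambda}+\sigma(\lambda).$$

**Lemma 3.** *Let $Y_1,\dots,Y_n$ be independent with values in $[0,1]$. Write*
$$\pi=\operatorname{Rev}(Y)=1-e^{-\lambda},\qquad Q(s)=\Pr(\max_iY_i>s),\qquad b(s)=\sum_i\Pr(Y_i>s).$$

(i) *$Q(s)\le\min\{1,\pi/s\}$.*

(ii) *If $\Pr(Y_i>s)\le\delta$ for all $i$, then $Q(s)\le1-e^{-b(s)}+\delta Q(s)$.*

(iii) *For every $s_0\in[0,1]$, $\ s_0+\int_{s_0}^1(1-e^{-b(s)})\,ds-\pi\le\Gamma(\lambda,s_0)$.*

*Proof.* For (i), the seller can post the price $s$. For (ii) we may take $\delta<1$, and then $Q\le1-e^{-b/(1-\delta)}\le(1-e^{-b})/(1-\delta)$.

For (iii), let $\psi_i\le1$ be the ironed virtual value of $Y_i$, and put $\nu(k)=\sum_i\Pr(\psi_i>k)$. By (M1),
$$\pi\ge\int_0^1(1-e^{-\nu(k)})\,dk .\tag{4}$$
With $q=\Pr(Y_i>s)$, we have $sq\le\int_0^q\psi_i\le kq+\mathbb E(\psi_i-k)^+$ for every $k\in[0,1]$. Summing over $i$ gives $sb(s)\le kb(s)+\int_k^1\nu$. Choosing $k$ where $\nu$ crosses the level $b(s)$ yields
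$$sb(s)\le\int_0^1\min\{b(s),\nu(k)\}\,dk .$$
Thus $b(s)>t$ implies $s\le\int_0^1\min\{1,\nu(k)/t\}\,dk$. It follows that
$$\begin{aligned}\int_{s_0}^1(1-e^{-b(s)})\,ds&\le\int_0^\infty\Big(\int_0^1\min\{1,\nu(k)/t\}\,dk-s_0\Big)^+e^{-t}\,dt\\&\le\int_0^1\!\!\int_0^\infty\big(\min\{1,\nu(k)/t\}-s_0\big)^+e^{-t}\,dt\,dk\\&=\int_{s_0}^1\!\int_0^1(1-e^{-\nu(k)/s})\,dk\,ds .\end{aligned}$$
The map $\theta\mapsto1-(1-\theta)^{1/s}$ is increasing and concave. By Jensen's inequality and (4), the inner integral is at most $1-e^{-\lambda/s}$. ∎

### 4.3 Proof of Theorem 1

*Part (i).* Let $\xi$ satisfy $\Pr(\xi>t)=y(t)$ on $[0,n]$. Then $\mathbb E\xi=1$ and $\Delta=\int_0^nW'y=\mathbb EW(\xi)$. Put $D=W(1)$ and $w=W/D$. Jensen's inequality gives $\Delta\le D$.

*Case 1: $w(1/3)\ge1.37/3$.* By concavity, $w(t)\ge\min\{1.37t,\ 0.185+0.815t\}$ on $[0,1]$. For every $s\in(0,1]$ we have the tangent bound $P_a(t)\le a\log(1/s)+st$. Taking $s=1$ and $s=0.815/1.37$ gives
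$$1.37P_{1/4}(t)\le\min\{1.37t,\ 0.178+0.815t\}\le w(t)\qquad(t\le1).$$
Lemma 1 with $m=1$, together with (1), yields
$$S_n\ge\tfrac{1.37}4\big(E_1(\tfrac14)-E_1(1)\big)D>0.282D>\gamma\Delta .$$

*Case 2: $w(1/3)<1.37/3$.* On $[0,1]$ we have $w(t)\ge t\ge P_c(t)$. Also $w(1)>P_c(1)$ and $w(n)=0$. Let $m\in(1,n)$ be the first point after $1$ where $w=P_c$. We cut the Pareto signal at $m$ and show that the curvature of $w$ pays for the cut.

Define
$$g(t)=\mathbb E[\xi-1;\,\xi>t]=\mathbb E[1-\xi;\,\xi\le t]=(1-1/n)\,t\,y(t).$$
This function is largest at $t=1$. Moreover, $g(2/3)/g(1)=\frac23\big(1+\frac1{3(n-1)}\big)^{n-1}\ge\frac89$.

Take $a=n(1-e^{-c/n})\le c$, so that $P_a\le w$ on $[0,m]$. Substituting $t=n(1-e^{-s/n})$ gives
$$a\int_a^n\frac{y(t)}t\,dt=\int_c^\infty\frac{1-e^{-c/n}}{1-e^{-s/n}}\,e^{-s}\,ds\ge\int_c^\infty\frac cs\,e^{-s}\,ds=\gamma .$$
Also $\int_m^n y(t)\,dt/t\le(1-m/n)y(m)/m\le g(m)/m^2$. Lemma 1 therefore gives
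$$S_n/D\ge\gamma-c\,g(m)/m^2 .\tag{5}$$

Let $\kappa=(P_c(m)-1)/(m-1)$, and let $\beta\ge\kappa$ be a supergradient of $w$ at $1$. The gap $1+\beta(t-1)-w(t)$ is nonnegative and convex, and its expectation at $\xi$ is $1-\Delta/D$. By concavity of $w$, the gap is at least $(0.815-\beta)(1-t)$ for $t\le1/3$, and at least $(\beta-\kappa)(t-1)$ for $t\ge m$.

The density of $\xi$ is nonincreasing, so $\mathbb E[\xi\mid\xi\le2/3]\le1/3$. Applying Jensen's inequality on this event, we get
$$1-\Delta/D\ge(0.815-\beta)^+g(2/3)+(\beta-\kappa)g(m)\ge\tfrac89(0.815-\kappa)\,g(m).\tag{6}$$

Write $m=1+j$. From $P_c(1)<0.797$ and $\log(1+j)\le j-j^2/(2(1+j))$,
$$0.815-\kappa\ge0.38+\frac{0.217j}{1+j}+\frac{0.203}j .$$
Hence
$$jm^2(0.815-\kappa)\ge0.203+0.786j+1.18j^2\ge1.74j,$$
where the last step uses $0.954^2<4(0.203)(1.18)$. Since $\frac89(1.74)>e^c=c/\gamma$, inequality (6) gives $\gamma(1-\Delta/D)\ge c\,g(m)/m^2$. Together with (5), this proves $S_n\ge\gamma\Delta$.

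*Part (ii).* Let $p=n^{-1/2}$, so that $\Delta=1-p-(1-p)^n\to1$. Apply Lemma 2 with $h=1-p$. Then $Y_i\le x_i$, so $\Pr(Y_i>s)\le\sqrt p$ for $s\ge\sqrt p$. Lemma 3 with $s_0=\delta=\sqrt p$ gives $\int_0^1Q-\pi\le\gamma+2\sqrt p$. Thus $A_n\le\gamma+o(1)$. Part (i) supplies the matching lower bound. ∎

## 5 Asymmetric information structures

### 5.1 Informing one buyer

The following example is of the type that Chen and Yang (2022, Proposition 1) use in large markets, with the Pareto shape of Condorelli and Szentes (2020).

**Proposition 1.** *For every $H$ and $n\ge2$,*
$$A_n(H)\ge\frac{\mathbb E(v_1-p)^+}{e},\qquad S_n(H)\le\big(\gamma+O(n^{-1/2})\big)(\bar v-p).$$

*Proof.* Let $m=\Pr(v_1>p)$ and $h=\mathbb E(v_1-p)^+/m$. Give buyers $2,\dots,n$ no information. Give buyer 1 the signal $p+h\min\{1,m/(eq)\}$ at quantiles $q\le m$, and otherwise the constant that makes his mean $p$. This is feasible: on $[0,m]$ we have $\int_0^q(X_1-p)\le hq\le\int_0^q(X_H-p)$, and on $[m,1]$ the first integral is linear while the last is concave.

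Buyer 1's virtual value is $p+h$ up to quantile $m/e$, then $p$ up to $m$, and then below $p$. So it is optimal to offer him the price $p+h/e$ and, if he declines, to sell to buyer 2 at $p$. His surplus is $hm/e$.

For the second bound, Lemma 2(i) lets us assume $n\ge6$. Apply Lemma 2(ii) to a symmetric structure with $h=\bar v-p\ge\Delta$. By (2), $Q\le1-e^{-b}+1/n$. Lemma 3(iii) with $s_0=0$ then gives $\int_0^1Q-\pi\le\gamma+1/n$. ∎

For a binary prior, Proposition 1 gives $A_n/S_n\ge p\rho-O(n^{-1/2})$. Taking $p=1-1/n$ proves the lower bound on $\rho_n$ in Theorem 2. The bound $\rho_n\le n/((n-1)\gamma)$ follows from Lemma 2(i) and Theorem 1.

Since $\Delta\le S_n/\gamma$, the rest of Theorem 2 follows once we prove, for $n\ge8$, that every feasible structure satisfies
$$U\le\rho S_n+O(\varepsilon\Delta),\qquad\varepsilon=\sqrt{\log n/n}.\tag{7}$$
Smaller $n$ are absorbed into $K$. Corollary 1 then follows from the two theorems and Proposition 1, because $\Delta_n\to\bar v-p$.

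### 5.2 A symmetric signal fitted to the prior

Let $u(t)=(X_H(t/n)-p)^+$ and $W_+(t)=\int_0^tu=\max_{s\le t}W(s)$. Then
$$W(t)\ge(1-t/n)\,W_+(t)\quad\text{for all }t,\qquad W_+(t)\le2e\Delta\,t\quad\text{for }t\ge1 .\tag{8}$$
The first bound follows from concavity and $W(n)=0$. The second follows from concavity and $W_+(1)/e\le\int uy\le2\Delta$.

Let $C$ be the largest function on $(0,2]$ that lies below $W_+$ and is convex in $\log t$. Take a supporting line at $t=c$,
$$\ell(t)=C(c)+r\log(t/c).$$
Let $[a,d]$ be the interval on which $C=\ell$, so that $a\le c\le d\le2$. Define $V=C$ on $(0,a]$ and $V=\ell$ on $[a,\infty)$, and put
$$h=\frac ra,\qquad\Theta=\int_0^a(u(t)-h)\,e^{-t}\,dt .$$
In the Poisson approximation, $\Theta$ is the expected excess of the highest value over $p+h$.

**Lemma 4.** *We have $a,r>0$, and $W_+=\ell$ at $a$ and at $d$. Moreover, $u(a)=h$ and $u(d)\le r/d$, with equality if $d<2$. The function $V$ is concave and continuously differentiable, $V(0+)=0$, and $tV'(t)$ is nondecreasing.*

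**Lemma 5.** *If $2\le m\le\log n$ and $V\le W_+$ on $(0,m]$, then*
$$\rho S_n\ge\Theta+\rho\,r\,\big(E_1(a)-E_1(m)\big)-O(\varepsilon\Delta).$$

*Proof.* See Appendix A.2 for both lemmas. ∎

The signal behind Lemma 5 may be irregular at ranks below $a$. The factor $\rho$ absorbs the resulting loss from ironing. The choice $m=2$ is always allowed. Note also that $r=au(a)\le W_+(1)=O(\Delta)$.

### 5.3 Bounding an arbitrary structure

Fix a feasible structure. Define $Y_i$ as in Lemma 2, with $h=r/a$, and define $\pi,\lambda,Q,b$ as in Lemma 3. Let
$$b_H(s)=n\Pr(v_1>p+hs),\qquad J(s)=\int_s^1\big(1-e^{-b_H(k)}\big)\,dk .$$
Since $b_H(s)$ is the length of $\{t:u(t)>hs\}$, we have $h\int_1^\infty(1-e^{-b_H})=\Theta$. Feasibility, (2) and Lemma 2(i) give, for $s\in[0,1]$,
$$\mathbb E(\max_ix_i-p-hs)^+\le\mathbb E(\max_iv_i-p-hs)^+\le\Theta+hJ(s)+2\Delta/n .$$
Hence Lemma 2(ii) yields
$$U\le\Theta+hB+O(\varepsilon\Delta),\qquad B=\min_{s\in[0,1]}\Big\{\int_0^sQ+J(s)\Big\}-\pi .\tag{9}$$
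The term $\Theta$ appears in both (9) and Lemma 5, so it remains to bound $B$.

Put $\theta=u(d)/h$. The numbers $h\theta$ and $h$ are supergradients of $W_+$ at $d$ and $a$. Therefore
$$\int_\theta^1b_H=\frac{[W_+(d)-h\theta d]-[W_+(a)-ha]}h=a\log\frac da+a-\theta d .\tag{10}$$
By Lemma 4 there are two possibilities:

- *tangency*, where $\theta=a/d$;
- *crossing*, where $d=2$ and $\theta<a/2$.

We need several inequalities in the variable $a$. Write $\alpha=1-e^{-a}$ and $L=\log(2/a)$, and set
$$f_1=\alpha\log\frac1\alpha,\qquad f_2=\frac a2+e^{-a}-e^{-aL},\qquad f_3=e^{-1.3a}-e^{-a(L+1)},$$
$$F(a)=\rho\,a\,\big(E_1(a)-E_1(2)\big).$$

**Lemma 6.**

(i) *If $0<a\le c$, then $\max\{f_1,f_2\}\le\rho\sigma(a)$.*

(ii) *If $0<a\le0.16$, then $\max\{f_1,f_2,f_3\}\le F(a)$, and $\Gamma(\lambda,a/2)\le F(a)$ for all $\lambda\le1.3a$.*

(iii) *If $0.16\le a\le c$, then $\Gamma(\lambda,a/2)\le F(a)$ for all $\lambda$.*

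*Proof.* See Appendix A.3. ∎

**Lemma 7.** *Under tangency, $B\le\rho\sigma(a)$. If in addition $a\le0.16$, then $B\le F(a)$.*

*Proof.* Suppose first that $\pi\le\alpha$. Take $s=1$ in (9). Lemma 3(i) gives $B\le\pi\log(1/\pi)\le f_1$, because $\alpha\le1-e^{-c}<1/e$. Lemma 6 finishes this case.

Now let $\pi>\alpha$. Put $\tau(s)=a\log(1/s)/(1-s)\ge a$, with $\tau(1)=a$. The function $\chi(t)=(1-e^{-t})/t$ is decreasing. By (10) and Jensen's inequality,
$$J(\theta)\le(1-\theta)(1-e^{-\tau(\theta)})=a\log(1/\theta)\,\chi(\tau(\theta))\le\alpha\log(1/\theta).\tag{11}$$
By Lemma 3(i), $\int_0^\theta Q-\pi$ is at most $\pi\log(\theta/\pi)$ if $\pi\le\theta$, and at most $\theta-\pi$ otherwise. As a function of $\pi$, this bound peaks at $\theta/e$ and then decreases. Recall that $a/2\le\theta\le a/c$. There are three subcases.

*(a) $\alpha\le\theta\le e\alpha$.* Then $B\le\alpha\log(1/\theta)+\alpha\log(\theta/\alpha)=f_1$, and Lemma 6 applies.

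*(b) $\theta<\alpha$.* Then $B\le\omega(\theta)-\alpha$, where $\omega(s)=s+(1-s)(1-e^{-\tau(s)})$. We have
$$\omega'(s)=e^{-\tau(s)}\big(s+s\tau(s)-a\big)/s,$$
and $s\tau(s)$ is increasing. So the maximum of $\omega$ on $[a/2,\alpha]$ is at an endpoint. As in (11), $\omega(\alpha)\le\alpha+f_1$. Since $\tau(a/2)\ge aL$, we also have $\omega(a/2)\le a/2+aL\chi(aL)=\alpha+f_2$. Thus $B\le\max\{f_1,f_2\}$, and Lemma 6 applies.

*(c) $\theta>e\alpha$.* Then $\alpha<a/(ec)=\rho e^{-c}a<0.85a$. This rules out $a\le0.16$, because $\alpha\ge a(1-a/2)$. We have $B\le\alpha\log(1/\theta)+\theta/e$, and the right side increases in $\theta$ beyond $e\alpha$. Therefore
$$B\le\alpha\log\frac ca+\frac a{ec}\le\rho\,a\,e^{-c}\Big(\log\frac ca+1\Big)\le\rho\,aE_1(a).$$
The last step uses $E_1(c)=e^{-c}$. ∎

**Proof of (7).** We distinguish two cases. In the first, the prior lets the symmetric Pareto segment run far enough that cutting it costs almost nothing. In the second, no single buyer can have a high signal with appreciable probability, so Lemma 3(ii) and (iii) constrain the asymmetric designer too.

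*Case I: $u(\log n)\ge r/2$.* On $[2,\log n]$ we have $u(t)\ge r/t=V'(t)$. Hence $V\le W_+$ up to $m=\log n$. Since $E_1(\log n)\le1/n$ and $r=O(\Delta)$, Lemma 5 gives
$$\rho S_n\ge\Theta+h\rho\sigma(a)-O(\varepsilon\Delta).$$
Also $u(2)\ge r/2$, which excludes crossing. Lemma 7 and (9) now give (7).

*Case II: $u(\log n)<r/2$.* Lemma 5 with $m=2$ gives $\rho S_n\ge\Theta+hF(a)-O(\varepsilon\Delta)$. By (9), it suffices to prove
$$hB\le hF(a)+O(\varepsilon\Delta).\tag{12}$$

By feasibility and (8), each buyer satisfies
$$\mathbb E(x_i-p-r/2)^+\le\frac1n\int_0^n(u-r/2)^+\le\frac{W_+(\log n)}n\le2e\,\varepsilon^2\Delta .$$
Markov's inequality gives $\Pr(Y_i>s)\le2e\varepsilon$ for $s\ge a/2+\varepsilon\Delta/h$. Use Lemma 3(ii) for these $s$, and $Q\le1$ for smaller $s$. Since $h\int_0^1Q\le2\Delta$, Lemma 3(iii) yields
$$hB\le h\Big(\int_0^1Q-\pi\Big)\le h\,\Gamma(\lambda,a/2)+O(\varepsilon\Delta).$$
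By Lemma 6, this proves (12) if $a\ge0.16$ or $\lambda\le1.3a$.

Suppose finally that $a<0.16$ and $\lambda>1.3a$. Under tangency, Lemma 7 gives (12). Under crossing, put $T=a(L+1)<1$. Equation (10) reads $\int_\theta^1b_H=T-2\theta$. Jensen's inequality and $1-\theta\ge e^{-\theta/(1-\theta)}$ give
$$\theta+J(\theta)\le1-(1-\theta)e^{-(T-2\theta)/(1-\theta)}\le1-e^{-(T-\theta)/(1-\theta)}\le1-e^{-T}.$$
Hence $B\le e^{-\lambda}-e^{-T}\le f_3\le F(a)$. This proves (12), and with it (7) and Theorem 2. ∎

## 6 Discussion

### 6.1 Binary priors in large markets

Chen and Yang (2022, Corollary 1) show that the symmetric buyer-optimal signal converges in distribution to no disclosure. The text following that corollary infers that the buyers' surplus tends to zero. This inference fails. Signals that each buyer receives with probability of order $1/n$ vanish from the limiting distribution, yet they still affect the auction. By our Corollary 1, the surplus tends to $\gamma(1-p)$.

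This also changes the benchmark for their large-market asymmetric example. At $p=0.4$, the surplus of $0.1097$ that they report is below the symmetric limit of about $0.1689$. Our Proposition 1 recovers their conclusion that asymmetry helps in large markets whenever $p>e\gamma\approx0.7652$.

### 6.2 Regular priors

Regularity does not lower the limiting constant. Let $H$ put weight $\delta$ on the uniform distribution on $[0,1]$ and weight $1-\delta$ on the uniform distribution on $[1-\delta^2,1]$. Its density is nondecreasing, so its hazard rate is increasing. Since $1-p\ge\delta/2$,
$$\frac{\mathbb E(v_1-p)^+}{1-p}\ge\frac{(1-\delta)(1-p-\delta^2)}{1-p}\ge(1-\delta)(1-2\delta).$$
By Corollary 1, the large-market gain from asymmetry approaches $\rho$ as $\delta\to0$.

## 7 Conclusion

For i.i.d. bounded values and independent private signals, symmetric information always gives two or more buyers at least a fraction $\gamma$ of the efficiency gain from information. In the large-market limit, asymmetric information can add about $30.7$ percent to their surplus and no more, whatever the prior.

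The constant in Theorem 2 is sharp only in the limit. We have not computed $K$, and we do not know whether $\rho_n\le\rho$ for every $n$. The results do not cover correlated signals or buyers with different priors.

## References

Alijani, R., S. Banerjee, K. Munagala, and K. Wang (2020): "The Limits of an Information Intermediary in Auction Design," arXiv:2009.11841.

Anunrojwong, J., S. R. Balseiro, and O. Besbes (2022): "On the Robustness of Second-Price Auctions in Prior-Independent Mechanism Design," *Proceedings of the 23rd ACM Conference on Economics and Computation*.

Bergemann, D., T. Heumann, and S. Morris (2024): "Bidder-Optimal Information Structures in Auctions," Cowles Foundation Discussion Paper 2375R1.

Blackwell, D. (1953): "Equivalent Comparisons of Experiments," *Annals of Mathematical Statistics*, 24, 265–272.

Bulow, J., and J. Roberts (1989): "The Simple Economics of Optimal Auctions," *Journal of Political Economy*, 97, 1060–1090.

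Chen, Y.-C., and X. Yang (2022): "Information Design in Optimal Auctions," arXiv:2010.08990, version dated October 15, 2022.

Condorelli, D., and B. Szentes (2020): "Information Design in the Holdup Problem," *Journal of Political Economy*, 128, 681–709.

Monteiro, P. K., and B. F. Svaiter (2010): "Optimal Auction with a General Distribution: Virtual Valuation without Densities," *Journal of Mathematical Economics*, 46, 21–31.

Myerson, R. B. (1981): "Optimal Auction Design," *Mathematics of Operations Research*, 6, 58–73.

Roesler, A.-K., and B. Szentes (2017): "Buyer-Optimal Learning and Monopoly Pricing," *American Economic Review*, 107, 2072–2080.

## Appendix A. Omitted proofs

### A.1 Proof of Lemma 2

*Part (i).* Replace $v_n$ by its mean, and then use symmetry:
$$\Delta\ge\mathbb E(\max_{i<n}v_i-p)^+\ge(1-1/n)\,\mathbb E(\max_iv_i-p)^+ .$$

In a group of $k\ge2$ buyers, the second-highest signal is at least the average of all signals but the highest. The highest has expectation at most $p+\Delta$. So a second-price auction within the group earns at least
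$$p-\Delta/(k-1).\tag{13}$$
Taking $k=n$ gives $U\le\Delta+\Delta/(n-1)$.

*Part (ii).* For a set $I$ of buyers, let $Z_I=\max_{i\in I}\varphi_i^+$. Let $Z$ be the maximum over all buyers, and put $\Pi=\mathbb E(Z-p)^+$. For $|I|=k$,
$$Z\ge Z_{I^c}\mathbf 1\{Z_{I^c}>p\}+Z_I\mathbf 1\{Z_{I^c}\le p\}.$$
Independence, (M1) and (13) give $\operatorname{Rev}(x)\ge\mathbb E(Z_{I^c}-p)^++p-\Delta/(k-1)$. Averaging over all such $I$,
$$\operatorname{Rev}(x)\ge p+(1-k/n)\Pi-\Delta/(k-1).$$
Take $k=\lceil\sqrt n\,\rceil\le n/2$. Since $\operatorname{Rev}(x)\le p+\Delta$, we get $\Pi\le4\Delta$. Hence $\operatorname{Rev}(x)\ge p+\Pi-O(\Delta/\sqrt n)$.

It remains to show that $\Pi\ge h\operatorname{Rev}(Y)$. The revenue curve of $hY_i$ is at most
$$(qX_i(q)-pq)^+\le\int_0^q(\varphi_i-p)^+,$$
and the right side is concave and nondecreasing in $q$. So the ironed virtual value $\psi_i$ of $Y_i$ satisfies $\int_0^qh\psi_i^+\le\int_0^q(\varphi_i-p)^+$ for all $q$. That is, $h\psi_i^+$ lies below $(\varphi_i-p)^+$ in the increasing convex order. The maximum is increasing and convex in each coordinate, so independence and (M1) give the claim. ∎

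### A.2 Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* The function $tW_+(2)/2$ is convex in $\log t$ and lies below $W_+$ on $(0,2]$. Hence $C>0$, while $C(0+)=0$. It follows that $r>0$, and that $C$ is not affine in $\log t$ on any interval $(0,t_0)$. In particular, $a>0$.

Call $t$ a *contact point* if $C(t)=W_+(t)$, and call each component of the remaining set a *gap*. As for any convex envelope, $2$ is a contact point and $C$ is affine in $\log t$ on each gap. Both endpoints of a gap are therefore positive contact points. The points $a$ and $d$ are contact points too, since otherwise the interval $[a,d]$ could be enlarged.

At a contact point $t<2$,
$$C'(t-)\ge W_+'(t-)\ge W_+'(t+)\ge C'(t+)\ge C'(t-).$$
So $u$ is continuous at $t$ and $C'(t)=u(t)$. At $t=2$ the first inequality still holds. This proves the claims about $u(a)$ and $u(d)$.

The function $C$ is differentiable on $(0,2)$ and convex in $\log t$. Hence $tC'(t)$ is continuous and nondecreasing. Finally, $C'$ equals the nonincreasing function $u$ at contact points and decreases across each gap. So $C$ is concave, and $V$ inherits these properties. ∎

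*Proof of Lemma 5.* By (8), Lemma 1 applies to $(1-m/n)V$. It gives
$$\frac{S_n}{1-m/n}\ge\int_{(0,a)}z(t)\,t\,(-dC'(t))+r\int_a^m\frac{y(t)}t\,dt .$$
By (1), the last integral is at least $E_1(a)-E_1(m)-1/n$. Since $S_n$ and $r$ are $O(\Delta)$ and $m/n\le\varepsilon^2$, it suffices to show
$$\rho\int_{(0,a)}z(t)\,t\,(-dC'(t))\ge\Theta .\tag{14}$$

For $t<a$, let $k(t)$ be the largest contact point not exceeding $t$. On a gap inside $(0,a)$, the curve $tC'(t)$ is constant. This constant is below $r$, because $a$ is the left endpoint of $\{C=\ell\}$. The curve reaches $r$ at $a$, so it lies strictly below its concave majorant throughout the gap.

Thus either $t$ is an unironed contact point, or it lies in an ironed interval that starts at or before $k(t)$ and ends at or before $c$. In both cases, (1) shows that $z(t)$ is at least the average of $e^{-s}$ over $[k(t),c]$. By convexity, $z(t)\ge e^{-(k(t)+c)/2}$.

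We have $\rho e^{-c/2}>1.05$. For $k\le c$,
$$\chi(k)=\frac{1-e^{-k}}{k}=e^{-k/2}\,\frac{\sinh(k/2)}{k/2}\le1.01\,e^{-k/2}.$$
Hence $\rho z(t)\ge\chi(k(t))$.

The measures $t(-dC')$ and $t(-du)$ have distribution functions $C-tC'$ and $W_+-tu$. These vanish at $0+$, and they are continuous and equal at every contact point in $(0,a]$. Each nonempty superlevel set of $\chi(k(\cdot))$ is an interval from $0$ to a contact point. So this function has the same integral under both measures. As $\chi(k(t))\ge\chi(t)$, the left side of (14) is at least
$$\int_{(0,a)}(1-e^{-t})(-du(t))=\int_0^a(u(t)-h)e^{-t}\,dt=\Theta .\qquad∎$$

### A.3 Proof of Lemma 6

The series
$$E_1(t)=-0.5772156\ldots-\log t+\sum_{j\ge1}\frac{(-1)^{j+1}t^j}{j\cdot j!}$$
gives the following values, rounded to five decimals. They include those used in Section 4.3.

| $t$ | 0.05 | 0.16 | 0.25 | 0.3 | 1 | 1.3 | 2 |
|---|---|---|---|---|---|---|---|
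| $E_1(t)$ | 2.46790 | 1.40919 | 1.04428 | 0.90568 | 0.21938 | 0.13545 | 0.04890 |

In particular, $\rho E_1(2)<0.064$.

*Step 1: the functions $D_j(a)=\rho E_1(a)-f_j(a)/a$, $j=1,2$, are nonincreasing on $(0,c]$.* This amounts to
$$f_j/a-f_j'-e^{-a}\le(\rho-1)e^{-a}.\tag{15}$$
The right side exceeds $0.198$. We use the trapezoid bound $\chi(t)-e^{-t}\le(1-e^{-t})/2$.

For $j=1$, the left side of (15) equals
$$(\chi(a)-e^{-a})\log\frac1\alpha\le\frac\alpha2\log\frac1\alpha\le\frac1{2e}<0.184 .$$

For $j=2$, it equals
$$e^{-aL}+L\big(\chi(aL)-e^{-aL}\big)-\chi(a)\le1-\chi(a)+(L/2-1)(1-e^{-aL}).$$
If $L\le2$, this is at most $1-\chi(c)<0.19$. If $L>2$, then $a=2e^{-L}$ shows that it is at most
$$a/2+(L/2-1)aL=(L-1)^2e^{-L}\le4e^{-3}<0.2 .$$
In that range $a<0.271$, so the right side of (15) exceeds $0.23$.

*Step 2: the bounds on $f_1$ and $f_2$.* We have $f_1(c)\le1/e$ and $f_2(c)<0.35<1/e$, while $\rho\sigma(c)=1/e$. So $D_1(c),D_2(c)\ge0$, which proves (i). Direct evaluation gives
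$$D_1(0.16)>0.075,\qquad D_2(0.16)>0.18,\qquad D_2(0.05)>0.33 .$$
The first two exceed $\rho E_1(2)$. Hence $f_1,f_2\le F$ on $(0,0.16]$.

*Step 3: the bound on $f_3$.* Let $N=e^{-a}-e^{-aL}\ge0$. Then
$$f_3=(e^{-1.3a}-e^{-2a})+e^{-a}N\le f_2+0.2a-\alpha N,$$
so
$$(F-f_3)/a\ge D_2(a)-0.264+\chi(a)N .$$
For $a\le0.05$, this is positive because $D_2>0.33$. On $[0.05,0.16]$, the function $a(L-1)$ is increasing and exceeds $0.134$. There
$$\chi(a)N\ge0.92\,e^{-0.16}(1-e^{-0.134})>0.09,$$
and $D_2>0.18$, which suffices.

*Step 4: the bounds on $\Gamma$.* By the first expression in (3), $\Gamma$ is concave in $1-e^{-\lambda}$. By the second,
$$\partial_\lambda\Gamma(\lambda,s_0)=E_1(\lambda)-e^{-\lambda}-E_1(\lambda/s_0),\qquad\Gamma(\lambda,s_0)\le\sigma(\lambda)+s_0e^{-\lambda/s_0}.$$
For $s_0\le c/2$, the derivative at $\lambda=0.3$ is at least $0.164-E_1(1.3)>0$. So $\Gamma(\cdot,a/2)$ is increasing on $[0,0.3]$.

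Let $a\le0.16$ and $\lambda\le1.3a$. Since $E_1(a)-E_1(1.3a)\ge e^{-0.208}\log1.3>0.21$,
$$\Gamma(\lambda,a/2)\le\sigma(1.3a)+\tfrac a2e^{-2.6}\le a\big(1.3E_1(a)-0.27+0.04\big)\le F(a).$$
This completes (ii).

For (iii), monotonicity lets us assume $\lambda\ge0.3$. Then
$$\Gamma(\lambda,a/2)\le\gamma+\tfrac a2e^{-0.6/a}.$$
The right side is convex in $a$, and $F$ is concave, so it is enough to compare them at the endpoints. At $a=0.16$, the right side is below $0.2834$ and $F$ exceeds $0.2844$. At $a=c$, the right side is below $0.337$ and $F$ exceeds $0.340$. ∎
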